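# Optimal Error Tails for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian and marginalized Cramér–Rao bounds for Sparse Bayesian Learning (SBL) are finite under every Student-$t$ prior, including those of infinite variance. In this paper, we ask when some estimator actually has a finite Mean Square Error (MSE) and, more generally, how heavy the tail of the error must be. Let the prior have $\nu$ degrees of freedom, let the measurement matrix have Kruskal rank $K$, and let there be $M$ measurement vectors. For known noise variance, the smallest probability of an error exceeding $t$ has the exact order $t^{-\alpha}(\log t)^m$, where $\alpha=\nu K-(\nu-M)_+\lfloor (K-1)/2\rfloor$ and $m$ is explicit. In particular, a finite MSE is possible if and only if $\nu K>2$. Evidence maximization attains this order without knowing the prior, whereas no Lipschitz estimator does when $K\ge3$. For an Inverse Gamma noise variance, we find the optimal exponent, show that SBL with hyperpriors attains it, and show that knowledge of the hyperprior is then necessary in general. As a by-product, we obtain the optimal tail performance of equivariant regression estimators under heavy-tailed errors.

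## I. Introduction

Vectors drawn from heavy-tailed distributions have a few dominant entries, and serve as models of compressible signals [1]. SBL [2]–[4] estimates such a vector by giving each entry its own Gaussian variance and learning these variances from the data. Prasad and Murthy [5] derived Hybrid, Bayesian and Marginalized Cramér–Rao Bounds (HCRB, BCRB and MCRB) for this problem. We work with their model,

$$Y=\Phi X+V. \tag{1}$$

Here, $\Phi\in\mathbb R^{N\times L}$ is known, $N<L$, and $X\in\mathbb R^{L\times M}$ has independent rows $x_i\mid\gamma_i\sim\mathcal N(0,\gamma_iI_M)$. The hyperparameters have the Inverse Gamma (IG) law $\gamma_i\sim\mathcal{IG}(\frac\nu2,\frac{\nu}{2\lambda})$, so each row is Student-$t$ with $\nu$ degrees of freedom. The noise $V$ is independent of $X$, and has i.i.d. $\mathcal N(0,\sigma^2)$ entries given $\sigma^2$. The case $M=1$ is the Single Measurement Vector (SMV) model, and $M>1$ is the Multiple Measurement Vector (MMV) model.

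For $M=1$, the MCRB of [5] is

$$\left(\frac{\Phi^T\Phi}{\sigma^2}+\frac{\lambda(\nu+1)}{\nu+3}I\right)^{-1},$$

which is finite for all $\nu>0$. However, the most compressible priors have $\nu\le2$, and then the component of $X$ in the null space of $\Phi$ has infinite variance. It is not clear that any estimator has a finite MSE. This leads to the question studied here: *if the signal has $\nu$ degrees of freedom, how many can the estimation error have?*

Existing analyses of SBL address other questions, such as its MSE under orthogonal or large-sample designs [6], support recovery [7], and its stationary points for bounded signals in large systems [8]. The best answer that we can extract from earlier work comes from instance-optimal decoding [9], [10]. It gives an error tail exponent of $\nu(\lfloor K/2\rfloor+1)$, where $K$ is the Kruskal rank of $\Phi$. In the other direction, revealing the hyperparameters shows that the exponent is at most $\nu(K+1)$.

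A similar gap of about a factor of two appears in robust statistics, which contains the closest earlier work. Jurečková [11] showed that the tail exponent of an equivariant location estimator from $n$ samples is at most $n$ times that of one sample. He *et al.* [12] and Kušnier and Mizera [13] related this ratio to the breakdown point, which corresponds to at most about $n/2$ samples. To our knowledge, the optimum has not been determined in either setting.

We obtain the following results.

- For known noise variance, we find the optimal error tail up to a constant factor. A finite MSE is possible exactly when $\nu K>2$.
- We prove that evidence maximization attains this tail for all $\nu$ simultaneously. We also find the best exponent of Lipschitz estimators, which is strictly smaller for $K\ge3$.
- For an IG noise variance, we find the optimal exponent and prove that SBL with the hyperpriors of [5] is optimal up to constants. We show that adaptation to the noise hyperprior is impossible in general.
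- We deduce the optimal value of the tail performance measure of [11], [12].

Sec. II defines the estimators and gives the main tool. Secs. III and IV treat known and unknown noise variance, and Sec. V examines the role of $M$. Sec. VI discusses consequences and limitations, and Sec. VII concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle x\rangle=\max(1,\|x\|)$, and $s_+=\max(s,0)$. The $i$th column of $\Phi$ is $\Phi_i$, and $\Phi^\dagger$ is the pseudoinverse. For nonnegative vectors, $|a|$ is the sum of the entries and $a\vee b$ is the entrywise maximum. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Unless stated otherwise, constants may depend on $\Phi$ and on the parameters of the model and estimator. They never depend on $t$, on the data, or on summation indices. Tail estimates are for all sufficiently large $t$.

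## II. Preliminaries

We assume that $\Phi$ has rank $N$ and no zero column. Its Kruskal rank $K$ is the largest integer such that every $K$ columns are linearly independent. Thus $1\le K\le N$, and $K=N$ for a generic matrix. The rows of $X$ have densities

$$p(x_i)\asymp\langle x_i\rangle^{-\nu-M}. \tag{2}$$

The quantity of interest is

$$P^*(t)=\inf_{\hat X}\ \Pr\{\|\hat X(Y)-X\|>t\}, \tag{3}$$

where the estimator may depend on $t$ and on all parameters of the model.

Let $\Upsilon=\mathrm{diag}(\gamma)$ and $\Sigma=\xi I+\Phi\Upsilon\Phi^T$, where $\xi>0$. The SBL cost function is

$$\mathcal L(\gamma,\xi)=M\log\det\Sigma+q,\qquad q=\mathrm{Tr}(Y^T\Sigma^{-1}Y). \tag{4}$$

Call $(X',V')$ a *representation* of $Y$ if $Y=\Phi X'+V'$. The minimum-norm formula gives

$$q=\min\Big\{\frac{\|V'\|^2}{\xi}+\sum_i\frac{\|x_i'\|^2}{\gamma_i}\Big\}, \tag{5}$$

where the minimum is over representations, with $x'_i=0$ if $\gamma_i=0$. It is attained at the posterior mean $X'=\Upsilon\Phi^T\Sigma^{-1}Y$. We study two estimators of this form.

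- The *evidence estimator* $\hat X_E$ fixes any $\xi_0>0$ and minimizes $\mathcal L(\gamma,\xi_0)$ over $\gamma\ge0$, as in [3], [4].
- The *hyperprior estimator* $\hat X_H$ is used when $\sigma^2\sim\mathcal{IG}(c,d)$. As in [2], it takes the posterior mode of the logarithms of the hyperparameters. With $\eta=2c$, it minimizes

$$\mathcal H=\mathcal L(\gamma,\xi)+\sum_i\Big(\nu\log\gamma_i+\frac{\nu}{\lambda\gamma_i}\Big)+\eta\log\xi+\frac{2d}{\xi}. \tag{6}$$

In both cases, we allow any measurable choice whose cost is within a fixed additive constant of the infimum.

Our method is to sort representations by the orders of magnitude of their rows. The *scale* of $(X,V)$ is the vector of nonnegative integers $a=(a_0,\dots,a_L)$ given by

$$a_0=\lfloor\log\langle V\rangle\rfloor,\qquad a_i=\lfloor\log\langle x_i\rangle\rfloor .$$

Its level sets are $A_\ell=\{i:a_i\ge\ell\}$, and those of a second scale $b$ are written $B_\ell$. For $A\subseteq\{0,\dots,L\}$, let $\mathrm{rk}\,A=N$ if $0\in A$. Otherwise, let $\mathrm{rk}\,A$ be the rank of the columns indexed by $A$. Define

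$$r(a)=\sum_{\ell\ge1}\mathrm{rk}\,A_\ell,\qquad w(a)=\eta a_0+\nu\sum_{i\ge1}a_i,$$

$$\Sigma_a=e^{2a_0}I+\sum_{i\ge1}e^{2a_i}\Phi_i\Phi_i^T,\qquad q_a(Y)=\mathrm{Tr}(Y^T\Sigma_a^{-1}Y),$$

and

$$J(a,b)=w(a)+M\big[r(a\vee b)-r(b)\big]. \tag{7}$$

The next lemma shows that $J(a,b)$ controls the probability that data of scale $a$ can also be explained at scale $b$.

**Lemma 1.**

*(a) We have $\det\Sigma_a\asymp e^{2r(a)}$. If $Y$ has a representation of scale $a$, then $q_a(Y)\le e^2(L+1)$.*

*(b) Suppose that $(X,V)$ has density $\lesssim\langle V\rangle^{-\eta-MN}\prod_i\langle x_i\rangle^{-\nu-M}$, or that $V=0$ and $X$ has density $\lesssim\prod_i\langle x_i\rangle^{-\nu-M}$. Then, for each fixed $C$,*

$$\Pr\{(X,V)\text{ has scale }a,\ q_b(Y)\le C\}\lesssim e^{-J(a,b)}.$$

*(c) There is an integer $C_1$ with the following property. Let two representations of $Y$ have scales $a,b$ and satisfy $\|X-X'\|>t$, and let $T=\lfloor\log t\rfloor-C_1\ge1$. Then $A_T\cup B_T$ either contains both $0$ and some $i\ge1$, or omits $0$ and indexes a linearly dependent set of columns.*

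*Proof:* Appendix A.

## III. Error Tails when $\sigma^2$ is Known

In this section, $\sigma^2\ge0$ is deterministic. The theorems and the proposition below use only (2) and the independence of the rows. Hence, for $M=1$, they also cover every generalized compressible prior of [5], including the generalized double Pareto prior.

### A. The Lower Bound

Let $h=\lfloor(K-1)/2\rfloor$, so that $K-h=\lfloor K/2\rfloor+1$. Define

$$\alpha=\nu K-(\nu-M)_+h,\qquad
m=\begin{cases}(K-2)_+,&\nu=M,\\ h,&\nu>M\text{ and }K\text{ even},\\ 0,&\text{otherwise.}\end{cases} \tag{8}$$

**Theorem 1.** *In the model (1), $P^*(t)\gtrsim t^{-\alpha}(\log t)^m$.*

*Proof:* Appendix B.

To interpret (8), write $\alpha=\min\{\nu K,\ \nu(K-h)+Mh\}$ and consider $K+1$ dependent columns. A large error can arise in two ways.

First, $K$ of the corresponding rows may have size $t$, which has probability of order $t^{-\nu K}$. The data then do not reveal which row is the small one.

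Second, only $K-h$ rows may be large, but so well aligned with the null vector that another representation is equally plausible. The alignment costs a further factor $t^{-Mh}$, up to logarithms.

### B. Optimality of Evidence Maximization

**Theorem 2.** *For every $\nu>0$, $\sigma^2\ge0$ and $\xi_0>0$,*

$$\Pr\{\|\hat X_E-X\|>t\}\ \asymp\ P^*(t)\ \asymp\ t^{-\alpha}(\log t)^m .$$

*Consequently, for $s>0$, some estimator satisfies $\mathbb E\|\hat X-X\|^s<\infty$ if and only if $s<\alpha$, and then $\hat X_E$ does. The minimum MSE is finite if and only if $\nu K>2$.*

*Proof:* Appendix C.

The estimator $\hat X_E$ uses none of $\nu$, $\lambda$ and $\sigma^2$. It nevertheless matches the best estimator designed for those values, including the logarithmic factor. Also, $L$ does not appear in (8). For example, three generic measurements give a finite MSE for a Cauchy vector of any length, and two do not.

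### C. Lipschitz Estimators

Many estimators are Lipschitz functions of $Y$. Examples are linear estimators, finite ReLU networks, and the SMV Lasso when its solution is always unique. The following proposition shows that the exponent given by instance optimality is the best possible in this class.

**Proposition 1.** *Every Lipschitz estimator satisfies $\Pr\{\|\hat X-X\|>t\}\gtrsim t^{-\nu(K-h)}$, and some Lipschitz estimator attains this order.*

*Proof:* Appendix D.

The exponent of SBL is larger by $\min(\nu,M)h$, which is positive whenever $K\ge3$. For small $\nu$, a Lipschitz estimator needs about twice as many generic measurements as SBL to have a finite MSE.

## IV. Error Tails when $\sigma^2$ is Unknown

Now let $\sigma^2\sim\mathcal{IG}(c,d)$, as in Sec. IV of [5], and let $N\ge2$. The noise then has density $\asymp\langle V\rangle^{-\eta-MN}$ with $\eta=2c$, and a burst of noise can be confused with a large signal. Define

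$$\kappa=\min\{\eta,\nu(N-1)\},\qquad D=M(N-1),$$

$$\beta=\min_{0\le\tau\le1}\max\{\nu+\kappa\tau,\ \eta+D(1-\tau)\},\qquad\mu=\min(\alpha,\beta). \tag{9}$$

**Theorem 3.** *With an IG noise variance,*

$$t^{-\mu}\ \lesssim\ P^*(t)\ \le\ \Pr\{\|\hat X_H-X\|>t\}\ \lesssim\ t^{-\mu}(\log t)^{2L+2}.$$

*Hence a finite error moment of order $s>0$ is attainable if and only if $s<\mu$.*

*Proof:* Appendix E.

Note that $\nu\le\mu\le\nu+2c$, however many measurements are taken. In the non-informative limit $c\to0$, the optimal exponent tends to $\nu$, which is the exponent of the estimator $\hat X=0$.

Theorem 3 does not identify the power of the logarithm. The next result shows that $\hat X_H$ loses only constants, whatever that power is.

**Theorem 4.** *There is a constant $C$, independent of $\Phi$, such that for every $t>0$,*

$$\Pr\{\|\hat X_H-X\|>2t\}\le C\,P^*(t).$$

*In particular, the MSE of $\hat X_H$ is at most $4C$ times the minimum MSE.*

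*Proof:* Appendix F.

Unlike $\hat X_E$, the estimator $\hat X_H$ uses the parameters of the hyperpriors. Some such dependence is unavoidable.

**Proposition 2.** *Let $K\ge2$, $\nu\le M(N-1)$ and $0<c'<c\le\nu/2$. No estimator has an error tail $t^{-\mu+o(1)}$, with the respective values of $\mu$, under both $\sigma^2\sim\mathcal{IG}(c,d)$ and $\sigma^2\sim\mathcal{IG}(c',d)$.*

*Proof:* Appendix G.

## V. Error Tails for the MMV-SBL

The results above hold for all $M$, so they quantify the benefit of additional measurement vectors. For known noise variance, $\alpha$ grows linearly in $M$ until $M$ reaches $\nu$, and is constant thereafter. Lipschitz estimators obtain no such gain. Table I lists the exponents, with an example at the value $\nu=2.01$ simulated in [5]. Its last row is justified in Sec. VI-A.

**Table I.** Tail exponents for known noise variance.

| Estimator | Exponent | $\nu=2.01$, $K=11$ |
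|---|---|---|
| Best Lipschitz, any $M$ | $\nu(K-h)$ | 12.06 |
| SBL (optimal), $M<\nu$ | $\nu(K-h)+Mh$ | 17.06 ($M=1$), 22.06 ($M=2$) |
| SBL (optimal), $M\ge\nu$ | $\nu K$ | 22.11 |
| Oracle that knows $\gamma$ | $\nu(K+1)$ | 24.12 |

No finite number of measurement vectors recovers the exponent of the oracle.

## VI. Discussion

### A. Comparison with the Cramér–Rao Type Bounds

For $\sigma^2>0$, the HCRB of [5] is $H^{-1}$, where $H=\Phi^T\Phi/\sigma^2+\Upsilon^{-1}$. It is the posterior covariance of each column of $X$ given $\gamma$. Let $S$ index the $K$ largest hyperparameters, and let $\gamma^*$ be the next largest. Since the columns in $S$ are independent, every $z$ satisfies

$$\|z\|^2\lesssim\|\Phi z\|^2+\|z_{S^c}\|^2\lesssim(1+\gamma^*)\,z^THz .$$

Thus $\mathrm{Tr}\,H^{-1}\lesssim1+\gamma^*$. Conversely, testing $H$ on a null vector with $K+1$ nonzero entries shows that $\mathrm{Tr}\,H^{-1}$ is at least the smallest $\gamma_i$ on its support.

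The oracle therefore has exponent $\nu(K+1)$, and the HCRB has a finite mean exactly when $\nu(K+1)>2$. For $2/(K+1)<\nu\le2/K$, the BCRB, the MCRB and the averaged HCRB are all finite, yet every estimator has infinite MSE.

No easily computed bound can detect this in general. For $\nu=2/(N-1)$, the minimum MSE is finite if and only if $K=N$. Deciding whether a rational matrix has this property is coNP-complete [14, Cor. 3].

### B. Tail Performance in Robust Regression

Consider $y=F\theta+x$, where $F\in\mathbb R^{n\times k}$, $1\le k<n$, and every $k$ rows of $F$ are independent. Let the errors be i.i.d. and satisfy (2) with $M=1$. An estimator is *equivariant* if $\hat\theta(y+F\theta')=\hat\theta(y)+\theta'$ for all $\theta'$. Its tail performance [11], [12] is the limiting value, as $t\to\infty$, of

$$\frac{\log\Pr\{\|F(\hat\theta-\theta)\|_\infty>t\}}{\log\Pr\{|x_1|>t\}} .$$

**Proposition 3.** *For every equivariant estimator, the limit superior of this ratio is at most*

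$$n-k-\Big(1-\frac1\nu\Big)_+\Big\lfloor\frac{n-k-1}{2}\Big\rfloor .$$

*One equivariant estimator attains this value as a limit for all $\nu$.*

*Proof:* Appendix H.

For $n-k\ge3$, this exceeds $\lfloor(n-k)/2\rfloor+1$, the value associated with the maximal breakdown point. For a Cauchy location parameter, the optimum is $n-1$, whereas the median of an odd sample achieves $(n+1)/2$. We impose neither monotonicity nor scale equivariance, which are assumed in the location results of [12] and [13], respectively.

### C. Limitations

The results concern large errors in fixed dimensions. The constants may grow quickly with $N$ and $L$, so the results do not predict the typical errors seen in large simulations. The guarantees for SBL apply to near-global minimizers of its cost, and not to arbitrary local minima reached by Expectation-Maximization.

## VII. Conclusion

We determined how heavy the tail of the estimation error must be in the SBL model. For known noise variance, its order depends on the measurement matrix only through the Kruskal rank, and the MSE can be finite exactly when $\nu K>2$. Evidence maximization attains the optimal tail with no knowledge of the prior. For an IG noise variance, the exponent is at most $\nu+2c$, and the hyperprior is in general needed to attain it. The exact logarithmic factor in that case remains open.

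## Appendix

### A. Proof of Lemma 1

(a) In the matrix $[I,\Phi]$, give the columns of $I$ weight $a_0$ and give $\Phi_i$ weight $a_i$. By the Cauchy–Binet formula, $\det\Sigma_a\asymp e^{2W}$, where $W$ is the largest total weight of a basis.

A basis has at most $\mathrm{rk}\,A_\ell$ members of weight at least $\ell$. A *greedy basis*, built by scanning the columns in order of decreasing weight, attains this number for every $\ell$. Hence $W=r(a)$. The bound on $q_a$ follows from (5).

(b) On the set of pairs of scale $a$, the density is $\lesssim e^{-w(a)}$ times the centered Gaussian density that gives variance $e^{2a_i}$ to the entries of $x_i$ and $e^{2a_0}$ to those of $V$. When $V=0$, we have $a_0=0$ and omit the factor for $V$.

Under this Gaussian law, the columns of $Y$ are i.i.d. $\mathcal N(0,\Sigma')$, where $\Sigma'=\Sigma_a$, or $\Sigma'=\Sigma_a-I$ when $V=0$. In both cases, $\Sigma'+\Sigma_b\succeq\Sigma_{a\vee b}$. The Gaussian probability of $\{q_b\le C\}$ is therefore at most

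$$e^{C/2}\,\mathbb E e^{-q_b/2}=e^{C/2}\left(\frac{\det\Sigma_b}{\det(\Sigma'+\Sigma_b)}\right)^{M/2}\lesssim e^{-M[r(a\vee b)-r(b)]}.$$

(c) Let $U=A_T\cup B_T$. Rows of $X-X'$ outside $U$ have norm at most $2e^T$. If $U\subseteq\{0\}$, this gives $\|X-X'\|\lesssim e^T$.

If $0\notin U$, then $\|V-V'\|\le2e^T$, so $\|\Phi_U(X-X')_U\|\lesssim e^T$. If the columns in $U$ are independent, we again get $\|X-X'\|\lesssim e^T$. For large $C_1$, both conclusions contradict $\|X-X'\|>t$. ∎

### B. Proof of Theorem 1

We use a two-point argument in the spirit of Ziv and Zakai [15], with a shift that depends on $X$.

After relabeling, there is a unit vector $\zeta\in\ker\Phi$ with support $\{1,\dots,K+1\}$. Put $z_i=x_i/\zeta_i$ on this support, let $\theta=z_1+z_2$, and define $\mathcal R(X)=X-\zeta\theta$. This linear map sends $\theta$ to $-\theta$. It is thus an involution, and preserves Lebesgue measure. Moreover, $\Phi\mathcal R(X)=\Phi X$ and $\|\mathcal R(X)-X\|=\|\theta\|$.

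Fix the noise. If $\|\theta\|>2t$, every estimator errs by more than $t$ at $X$ or at $\mathcal R(X)$. Hence, for any noise independent of $X$,

$$P^*(t)\ge\frac12\int_{\|\theta\|>2t}\min\{p(X),p(\mathcal R(X))\}\,dX .$$

Rows outside the support of $\zeta$ integrate to one. Restrict the integral to $\|z_1\|\le1$ and $3t\le\|\theta\|\le4t$, a set of pairs $(z_1,z_2)$ of volume $\asymp t^M$. Since $\mathcal R$ sends $(z_1,z_2)$ to $(-z_2,-z_1)$, these two rows contribute $\asymp t^{-\nu-M}$ to both densities. With $\phi(z)=\langle z\rangle^{-\nu-M}$, we obtain

$$P^*(t)\gtrsim t^{-\nu}\inf_{3t\le\|\theta\|\le4t}\int\min\Big\{\prod_{i=3}^{K+1}\phi(z_i),\prod_{i=3}^{K+1}\phi(z_i-\theta)\Big\}dz. \tag{10}$$

For $K=1$, the integral equals one and we are done.

Let $K\ge2$ and $T=\lfloor\log t\rfloor$. Define disjoint shells by

$$S_k=\{z:e^{T-k-1}<\|z\|\le e^{T-k}\}\quad(0\le k\le T),\qquad S_{-k}=\theta+S_k\quad(1\le k\le T).$$

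The shell $S_k$ has volume $\asymp e^{M(T-|k|)}$, and on it

$$\phi(z)\asymp e^{-(\nu+M)(T-k_+)},\qquad\phi(z-\theta)\asymp e^{-(\nu+M)(T-(-k)_+)}.$$

Take $\mathbf k\in\{-T,\dots,T\}^{K-1}$ with zero sum, and let $s(\mathbf k)$ be the sum of its positive entries. On the corresponding product of shells, the two products in (10) are comparable. This set contributes $\asymp e^{-\nu(K-1)T+(\nu-M)s(\mathbf k)}$ to the integral. Thus

$$P^*(t)\gtrsim t^{-\nu K}\sum_{\mathbf k}e^{(\nu-M)s(\mathbf k)}.$$

- If $\nu<M$, keep only $\mathbf k=0$.
- If $\nu=M$, the sum has $\asymp T^{K-2}$ terms, each equal to one.
- If $\nu>M$ and $K=2h+1$, take $h$ entries equal to $T$ and $h$ equal to $-T$. Then $s=hT$.
- If $\nu>M$ and $K=2h+2$, take $h$ entries equal to $T$. Take the other $h+1$ equal to $-T+l_i$, where $l_i\ge0$ and $\sum l_i=T$. There are $\binom{T+h}{h}\asymp T^h$ choices, each with $s=hT$.

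In each case, the result is $t^{-\alpha}(\log t)^m$. ∎

### C. Proof of Theorem 2

By Theorem 1, the tail estimate requires only an upper bound for $\hat X_E$.

*Step 1: The evidence estimator nearly minimizes $r$.* Let $\hat V=Y-\Phi\hat X_E$, $Z=X+\Phi^\dagger V$ and $\hat Z=\hat X_E+\Phi^\dagger\hat V$. Then $(Z,0)$ and $(\hat Z,0)$ represent $Y$. Denote their scales by $a$ and $b$, so that $a_0=b_0=0$.

Since $\langle z-v\rangle^{-1}\le2\langle v\rangle\langle z\rangle^{-1}$ and $V$ has all moments, $Z$ has density $\lesssim\prod_i\langle z_i\rangle^{-\nu-M}$. Thus Lemma 1(b) applies to $(Z,0)$.

Let $\hat\gamma$, $\hat\Sigma$ and $q$ be the values chosen by the estimator. By (5), $\|\hat x_i\|^2\le q\hat\gamma_i$ and $\|\hat V\|^2\le q\xi_0$. Hence $e^{2b_i}\lesssim(1+q)(1+\hat\gamma_i)$. Since $\hat\Sigma\succeq\xi_0I$, it follows that $\Sigma_b\preceq C(1+q)\hat\Sigma$. Comparing $\hat\gamma$ with $\gamma_i=e^{2a_i}$ and using Lemma 1(a), we get

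$$2Mr(b)+q-MN\log(1+q)\le\mathcal L(\hat\gamma,\xi_0)+C\le2Mr(a)+C'.$$

Consequently,

$$r(b)\le r(a)+C,\qquad\|\hat V\|^2\lesssim1+r(a). \tag{11}$$

The variable $r(a)\le|a|$ has an exponential tail. So $\|V\|$ and $\|\hat V\|$ have tails lighter than any power, and it suffices to bound $\Pr\{\|\hat Z-Z\|>t\}$. On this event, $A_T\cup B_T$ is dependent, with $T$ as in Lemma 1(c).

*Step 2: Reduction to profiles.* Define the *profile* $u$ of $a$ by

$$u_i=\#\{\ell\ge1:\mathrm{rk}\,A_\ell\ge i\},\qquad 1\le i\le N,$$

and let $v$ be the profile of $b$. Then $|u|=r(a)$ and $|v|=r(b)$. The profile lists the weights of a greedy basis chosen among the columns of $\Phi$. Summing geometric series over the entries outside that basis gives

$$\sum_{a\text{ with profile }u}e^{-\nu|a|}\lesssim e^{-\nu|u|}. \tag{12}$$

Let $b'$ agree with $b$ on a greedy basis and vanish elsewhere. Each column is a combination of basis columns of no smaller weight. Hence $\Sigma_b\preceq C\Sigma_{b'}$, and so $q_{b'}(Y)\le C$. The level sets of $b$ and $b'$ have the same spans, so $J(a,b')=J(a,b)$. Only boundedly many $b'$ have a given profile.

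A dependent set has rank at least $K$, so $\mathrm{rk}(A_\ell\cup B_\ell)\ge K$ for $\ell\le T$. Therefore $r(a\vee b)\ge|\bar u|$, where

$$\bar u_i=\max\{u_i,\ v_i,\ T\,\mathbb 1_{i\le K}\}.$$

Apply Lemma 1(b) to each pair $(a,b')$ that can occur, and use (12). This gives

$$\Pr\{\|\hat Z-Z\|>t\}\lesssim\sum_{u,v}e^{-E},\qquad E=\nu|u|+M(|\bar u|-|v|), \tag{13}$$

where the sum is over the profiles that can occur on this event.

*Step 3: A change of variables.* Let $j=\min(K,\mathrm{rk}\,A_T)$ and $k=\min(K,\mathrm{rk}\,B_T)$. A set of rank less than $K$ is independent, and $A_T\cup B_T$ has at least $K+1$ elements. Hence

$$\max(j,k)=K\quad\text{or}\quad j+k\ge K+1. \tag{14}$$

It suffices to bound (13) for fixed $(j,k)$. Put

$$\epsilon_i=\bar u_i-T\,\mathbb 1_{i\le K},\qquad f=\bar u-u,\qquad f'=\bar u-v,\qquad g=|f'|-|f|.$$

The nonnegative integer vectors $\epsilon,f,f'$ determine $(u,v)$, and $g\ge-C$ by (11). Since $u_i\ge T$ for $i\le j$ and $v_i\ge T$ for $i\le k$,

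$$f_i\le\epsilon_i+T\,\mathbb 1_{j<i\le K},\qquad f_i'\le\epsilon_i+T\,\mathbb 1_{k<i\le K}. \tag{15}$$

Call a coordinate *long* if its bound in (15) contains $T$. Thus $f$ has $K-j$ long coordinates and $f'$ has $K-k$. In the new variables,

$$E=\nu KT+\nu|\epsilon|+(M-\nu)|f|+Mg. \tag{16}$$

*Step 4: Summation.* Write $\mathrm{poly}(n)$ for a quantity bounded by $Cn^C$.

*Case $\nu<M$.* Given $\epsilon,f,g$, there are $\mathrm{poly}(1+|f|+|g|)$ choices of $f'$. All coefficients in (16) are positive, so the sum is $\lesssim e^{-\nu KT}$.

*Case $\nu=M$.* Fix $\epsilon,g$ and let $n=1+|\epsilon|+|g|$. If $\max(j,k)=K$, then $|f|,|f'|\le n$, leaving $\mathrm{poly}(n)$ choices.

Otherwise, by (14), the number of long coordinates is positive and at most $K-1$. One of them is determined by $g$ and the remaining coordinates, leaving at most $\mathrm{poly}(n)T^{K-2}$ choices. Summing over $\epsilon,g$ gives $\lesssim e^{-\nu KT}T^{(K-2)_+}$.

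*Case $\nu>M$.* By (14), $\max(j,k)\ge K-h$, so $\min(|f|,|f'|)\le hT+|\epsilon|$. Since $|f|\le|f'|+C$, the integer $l=hT+|\epsilon|-|f|$ satisfies $l\ge-C$. Now (16) becomes

$$E=\alpha T+M|\epsilon|+(\nu-M)l+Mg.$$

Fix $\epsilon,l,g$ and let $n=1+|\epsilon|+|l|+|g|$. Then $|f|$ and $|f'|$ are fixed, and both equal $hT+O(n)$. We count the pairs $(f,f')$.

- If $h=0$, there are $\mathrm{poly}(n)$ pairs.
- If either vector has fewer than $h$ long coordinates, then (15) forces $T=O(n)$. Again there are $\mathrm{poly}(n)$ pairs.
- Otherwise, each vector has at least $h\ge1$ long coordinates, and by (14) they have at most $K-1$ in total. A vector with exactly $h$ long coordinates has each of them equal to $T+O(n)$, which leaves $\mathrm{poly}(n)$ choices. For odd $K$, this applies to both vectors. For even $K$, one vector may have $h+1$ long coordinates, and its fixed sum leaves at most $\mathrm{poly}(n)T^h$ choices.

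Summing over $\epsilon,l,g$ gives $\lesssim e^{-\alpha T}T^m$. This proves the tail estimate.

The moment criterion follows by integrating the tail. Finally, if $\nu\le M$ or $h=0$, then $\alpha=\nu K$. Otherwise $K\ge3$, and $\nu K\ge\alpha>MK\ge3$. Hence $\alpha>2$ if and only if $\nu K>2$. ∎

### D. Proof of Proposition 1

Write the null vector of Appendix B as $\zeta=\zeta'-\zeta''$, where each part has at most $K-h$ nonzero entries. Fix a unit row vector $\mathbf e$. The signals $4t\zeta'\mathbf e$ and $4t\zeta''\mathbf e$ have the same image under $\Phi$ and are $4t$ apart. So one of them, say $X^\circ$, satisfies $\|\hat X(\Phi X^\circ)-X^\circ\|\ge2t$.

By the Lipschitz property, there is a fixed $\delta>0$ such that the error exceeds $t$ whenever $\|X-X^\circ\|\le\delta t$ and $\|V\|\le\delta t$. By (2), each nonzero row of $X^\circ$ contributes a factor $\gtrsim t^{-\nu}$ to the probability of this event. The other rows and the noise contribute a factor $\gtrsim1$. This proves the lower bound.

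For attainability, we use the construction of [9], [10]. The map $X\mapsto\Phi X$ has a Lipschitz inverse on matrices with at most $\lfloor K/2\rfloor$ nonzero rows. Extend this inverse to a Lipschitz map on $\mathbb R^{N\times M}$ by Kirszbraun's theorem. Its error is at most a constant times the sum of $\|V\|$ and the $(K-h)$th largest row norm of $X$. This sum has tail $\lesssim t^{-\nu(K-h)}$. ∎

### E. Proof of Theorem 3

*Lower bound.* Appendix B gives $P^*(t)\gtrsim t^{-\alpha}$. It remains to show that $P^*(t)\gtrsim t^{-\beta}$.

Relabel so that the columns in $S=\{1,\dots,N\}$ form a basis, and condition on the other rows of $X$. The observation is then equivalent to $G=X_S+U$, where $U=\Phi_S^{-1}V$ has density $\asymp\langle U\rangle^{-\eta-MN}$. Fix $\tau\in[0,1]$, put $\rho=t^\tau$, and let

$$Q=\{G:5t\le\|g_1\|\le6t,\ \|g_i\|\le\rho\text{ for }2\le i\le N\}.$$

This set has volume $\asymp t^M\rho^D$. For $G\in Q$, integrate the joint density of $(X_S,G)$ over three sets of signals.

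1. The set where $\|x_i\|\le1$ for all $i$ gives $\gtrsim t^{-\eta-MN}$.
2. The set where $\|x_i-g_i\|\le1$ for all $i$ gives $\gtrsim t^{-\nu-M}\rho^{-\nu(N-1)-D}$.
3. The set where $\|x_1-g_1\|\le\rho$ and $\|x_i\|\le1$ for $i\ge2$ gives $\gtrsim t^{-\nu-M}\rho^{-\eta-D}$.

If $\|\hat x_1\|>2t$, the error exceeds $t$ on the first set. Otherwise, it exceeds $t$ on the other two, where $\|x_1\|\ge4t$. Let $\pi_t$ be the fraction of the volume of $Q$ on which $\|\hat x_1\|\le2t$, averaged over the conditioned rows. Then

$$\Pr\{\|\hat X-X\|>t\}\gtrsim\pi_t\,t^{-\nu-\kappa\tau}+(1-\pi_t)\,t^{-\eta-D(1-\tau)}. \tag{17}$$

The minimizing $\tau$ in (9) gives the claim.

*Upper bound.* Write $\gamma_0=\xi$, $\nu_0=\eta$, and $\nu_i=\nu$ for $i\ge1$. Regard $\mathcal H$ as a function of $\gamma=(\gamma_0,\dots,\gamma_L)$, and let $C_2=N(N+L)$.

**Lemma 2.** *Let $q$ be the trace term at $\gamma$. Suppose that a representation $(X',V')$ of scale $b$ satisfies $\|V'\|^2\le C_2q\gamma_0$ and $\|x_i'\|^2\le C_2q\gamma_i$ for all $i$. Then, with $C$ independent of $\Phi$,*

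$$\mathcal H(\gamma)\ge\mathcal H(e^{2b})+\sum_{i=0}^L\nu_i\,|\log\gamma_i-2b_i|-C .$$

*Proof:* Let $\omega=1+q+\sum_{i=0}^L\gamma_i^{-1}$ and $\Lambda=\log(C_2\omega)$. Then $e^{2b_i}\le e^\Lambda\gamma_i$ for all $i$. It follows that

$$\log\det\Sigma\ge\log\det\Sigma_b-N\Lambda,\qquad\log\gamma_i\ge2b_i+|\log\gamma_i-2b_i|-2\Lambda .$$

The trace and reciprocal terms of (6) sum to $\gtrsim\omega-1$ at $\gamma$. They sum to at most a constant at $e^{2b}$, by Lemma 1(a). The term linear in $\omega$ absorbs the multiples of $\Lambda$, up to a constant. ∎

Let $a$ be the scale of $(X,V)$, and let $b$ be that of $(\hat X_H,Y-\Phi\hat X_H)$. By (5), Lemma 2 applies to the latter representation at $\hat\gamma$. Thus

$$\mathcal H(e^{2b})\le\mathcal H(\hat\gamma)+C\le\mathcal H(e^{2a})+C'.$$

By Lemma 1(a), this says that $w(b)+Mr(b)\le w(a)+Mr(a)+C$, or equivalently $J(b,a)\le J(a,b)+C$. Lemma 1(b) now gives

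$$\Pr\{\|\hat X_H-X\|>t\}\lesssim\sum_{a,b}e^{-\bar J},\qquad\bar J=\max\{J(a,b),J(b,a)\},$$

where the sum is over pairs satisfying the conclusion of Lemma 1(c).

Since $\bar J\ge\max\{w(a),w(b)\}$, at most $C(1+s)^{2L+2}$ pairs have $\bar J\le s$. It therefore suffices to prove that $\bar J\ge\mu T$.

Let $w(A)=\sum_{i\in A}\nu_i$. Then $J(a,b)=\sum_{\ell\ge1} J_\ell$ and $J(b,a)=\sum_{\ell\ge1} J'_\ell$, where

$$J_\ell=w(A_\ell)+M[\mathrm{rk}(A_\ell\cup B_\ell)-\mathrm{rk}\,B_\ell]$$

and $J'_\ell$ is obtained by exchanging $A_\ell$ and $B_\ell$. All terms are nonnegative, so we keep only $\ell\le T$. By symmetry, we may exchange $a$ and $b$.

*Case 1: $0\in B_T$, and $A_T\cup B_T$ contains some $i\ge1$.* If $i\in B_T$, then $J'_\ell\ge\nu+\eta\ge\beta$ for all $\ell\le T$.

Otherwise $i\in A_T$. Put $\tau_\ell=(\mathrm{rk}\,A_\ell-1)/(N-1)\in[0,1]$. Then

$$J_\ell\ge\nu+\kappa\tau_\ell,\qquad J'_\ell\ge\eta+D(1-\tau_\ell).$$

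The first inequality holds because $w(A_\ell)\ge\nu+\eta$ if $0\in A_\ell$, and $w(A_\ell)\ge\nu\,\mathrm{rk}\,A_\ell$ if not. Averaging over $\ell\le T$ and using (9) gives $\bar J\ge\beta T$.

*Case 2: $0\notin A_T\cup B_T$, and this set is dependent.* Let $j=\#A_T\ge k=\#B_T$, so that $j+k\ge K+1$. If $j\ge K$, then $J_\ell\ge\nu K\ge\alpha$ for all $\ell\le T$.

Otherwise, $\mathrm{rk}\,A_T=j\ge K-h$. With $\chi=\min(\nu,M)$, this gives

$$\nu j+\chi(K-j)\ge\alpha. \tag{18}$$

Consider a level $\ell\le T$ with $0\notin A_\ell\cup B_\ell$. Let $j'\ge j$, $k'$ and $K'\ge K$ be the ranks of $A_\ell$, $B_\ell$ and their union. Then $J_\ell\ge\nu j'+\chi(K'-k')$ and $J'_\ell\ge\nu k'+\chi(K'-j')$. By (18),

$$\nu J_\ell+\chi J'_\ell\ge(\nu+\chi)\big[(\nu-\chi)j'+\chi K'\big]\ge(\nu+\chi)\alpha .$$

At a level with $0\in A_\ell\cup B_\ell$, we use $k\ge K-j+1$ to get

$$\nu J_\ell+\chi J'_\ell\ge\nu^2j+\chi\nu k+\chi\eta\ge\nu\big[\nu j+\chi(K-j)\big]+\chi(\nu+\eta)\ge\nu\alpha+\chi\beta .$$

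Summing over $\ell\le T$ gives $(\nu+\chi)\bar J\ge(\nu+\chi)\mu T$. This proves the upper bound, and the moment criterion follows by integration. ∎

### F. Proof of Theorem 4

All constants in this proof are independent of $\Phi$. We first show that

$$p(Y)\lesssim e^{-\inf\mathcal H/2}. \tag{19}$$

For each basis $S$ among the columns of $[I,\Phi]$, there is a unique representation of $Y$ supported on $S$. Let $b^S$ be its scale.

Given $\gamma$, put $G=[\sqrt{\gamma_0}\,I,\ \Phi\Upsilon^{1/2}]$, and choose $S$ to maximize $|\det G_S|$. By Cramer's rule, the entries of $G_S^{-1}G$ have magnitude at most one. By (5), $Y=GU$ for some $U$ with $\|U\|^2=q$. Hence $\|G_S^{-1}Y\|^2\le C_2q$, so the representation supported on $S$ satisfies the hypothesis of Lemma 2. Therefore, for every $\gamma$,

$$e^{-\mathcal H(\gamma)/2}\lesssim e^{-\inf\mathcal H/2}\sum_S\prod_{i=0}^Le^{-\nu_i|\log\gamma_i-2b_i^S|/2}.$$

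The left side is a constant multiple of the joint density of $(\log\gamma,Y)$. Integrating over $\log\gamma$ proves (19).

Next, we use the representation of the Student-$t$ density as an envelope of Gaussians [16]. Let $\varpi(\gamma)$ be the prior density of $\log\gamma$. Direct maximization shows that $\sup_\gamma\varpi(\gamma)p(X,V\mid\gamma)$ is a constant multiple of $p(X,V)$. Together with (19), this gives

$$p(X\mid Y)\gtrsim\frac{\varpi(\hat\gamma)\,p(Y\mid\hat\gamma)}{p(Y)}\,p(X\mid Y,\hat\gamma)\gtrsim p(X\mid Y,\hat\gamma),$$

where $\hat\gamma=\hat\gamma(Y)$ is substituted as a fixed parameter value. So the posterior dominates a fixed multiple $\delta>0$ of a Gaussian law centered at $\hat X_H$.

Let $\tilde X$ be any estimator. If $\|\tilde X-\hat X_H\|>t$, this Gaussian law gives mass at least $1/2$ to $\{\|X-\tilde X\|>t\}$, by symmetry. Hence

$$\Pr\{\|\tilde X-\hat X_H\|>t\}\le\frac2\delta\Pr\{\|\tilde X-X\|>t\}.$$

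The triangle inequality gives the tail bound with $C=1+2/\delta$. Integrating it gives the MSE bound. ∎

### G. Proof of Proposition 2

Under the hypotheses, $\kappa=\eta$ and $\beta\le2\nu\le\alpha$, so $\mu=\beta$. The two terms in (9) are equal at $\tau^*=1-\nu/(\eta+D)\in(0,1)$, which is the minimizer. The same holds for $\eta'=2c'$, with exponent $\beta'$ and minimizer $\tau'<\tau^*$.

Choose $\tau\in(\tau',\tau^*)$. Then

$$\nu+\eta\tau<\beta,\qquad\eta'+D(1-\tau)<\beta'.$$

For a given estimator, the fraction $\pi_t$ in (17) does not depend on the law of the noise. If $\pi_t\ge1/2$ along an unbounded sequence of $t$, the first term of (17) shows that the estimator misses the exponent $\beta$ under $c$. Otherwise, the second term shows that it misses $\beta'$ under $c'$. ∎

### H. Proof of Proposition 3

Choose $\Phi\in\mathbb R^{(n-k)\times n}$ whose kernel is the range of $F$. The sparsest nonzero vector in this range has $n-k+1$ nonzero entries, so $K=n-k$.

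If $\hat\theta$ is equivariant, the residual $y-F\hat\theta(y)$ is a function of $\Phi y=\Phi x$. It estimates $x$ with error $F(\theta-\hat\theta)$. Theorem 1, with $M=1$ and $\sigma^2=0$, bounds the tail performance by $\alpha/\nu$, which is the stated value.

Conversely, $\hat\theta=F^\dagger\big(y-\hat X_E(\Phi y)\big)$ is equivariant and has error $F^\dagger(x-\hat X_E)$. By Theorem 2, it attains $\alpha/\nu$ for every $\nu$. ∎
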